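\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\enspace\ignorespaces}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bmin}{b_{\min}}

\begin{document}

\title{Privacy of the Noise Variance Optimization Game:\\
A Short Proof Through Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Per-instance differential privacy (pDP) measures how much one record of a
fixed dataset affects the output of a mechanism. Ryu, Jang, and Yang
introduced a game in which each record chooses the scale of its own truncated
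Laplace noise. Their main theorem states that, for $n$ records, every Nash
equilibrium gives $\epsilon$-pDP to all records if every available scale is
at least $1/\ln(1+(n-1)(e^{\epsilon}-1))$. Their argument minimizes a density
over three variables and then follows a sequence of improving moves. We give
a proof that needs neither step. One inequality, obtained by reflecting the
output interval, compares any two noise densities, and an averaging step
finishes the proof. The argument applies to every strategy profile, whether
or not it is an equilibrium. It also allows $n$ in place of $n-1$, and the
resulting threshold is optimal.
\end{abstract}

\section{Introduction}

Differential privacy (DP) asks that the output distribution of a mechanism
change little when one record is added or removed~\cite{DMNS06}. The
requirement ranges over all datasets, so the noise is calibrated to the worst
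of them.

\paragraph{Per-instance DP.}
Wang~\cite{Wang19} refined this notion by fixing both the dataset and the
record.

\begin{definition}[$\epsilon$-pDP \cite{Wang19}]\label{def:pdp}
A mechanism $\cM$ is $\epsilon$-pDP for a dataset $\cD$ and a record
$d\in\cD$ if, for every measurable set $S$, each of the probabilities
\[
\Pr[\cM(\cD)\in S],\qquad \Pr[\cM(\cD\setminus\{d\})\in S]
\]
is at most $e^{\epsilon}$ times the other.
\end{definition}

Ryu, Jang, and Yang~\cite{RJY24} use pDP to tailor the noise to each record.
The records are the players of their noise variance optimization (NVO) game.
Their main result~\cite[Theorem~1]{RJY24} says that a lower bound on the
available noise scales makes every Nash equilibrium (NE) private for all
players.

\paragraph{In this paper,}
we look for the reason behind that result.
\begin{center}
\textit{\textbf{Can the privacy guarantee be read directly from the noise
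densities, without analyzing the game?}}
\end{center}
It can, and Appendix~\ref{app:proof} does so in two short steps.

\paragraph{Challenges.}
The noise is truncated and renormalized, and the records differ in both
location and scale. Their normalizing constants therefore do not cancel. The
usual remedy is to bound the exponential factors and the constants
separately. This doubles the exponent, and proves the theorem only with about
twice the stated noise scale.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the theorem of~\cite{RJY24} from the triangle inequality and
the reflection $y\mapsto 1-y$. The proof takes no derivative, computes no
normalizing constant, uses no property of the payoffs, and invokes no
external result.
\item The same lines give a stronger statement. They cover every strategy
profile and every action set, finite or infinite, under a weaker condition on
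the scales.
\item We show that the weaker condition cannot be relaxed further for
continuous outputs.
\end{itemize}

\section{Related works}

\subsection{The original argument}
The only earlier proof of the theorem that we know
is~\cite[Appendix~A]{RJY24}. It minimizes the truncated Laplace density over
the location, the output, and the scale. It deduces that a player can protect
itself by taking infinite scale, and then argues that such moves raise the
common payoff until all players are protected.

A complete proof along that route needs further checks. Only one of the two
inequalities of Definition~\ref{def:pdp} is treated there. The infinite scale
need not belong to the action set, and one must verify that a move does not
expose another player. These questions do not arise in our proof, in which no
player moves.

\subsection{Bounded Laplace mechanisms}
Comparing Laplace densities by the triangle inequality goes back
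to~\cite{DMNS06}. Paying a second time for the normalizing constant is the
standard analysis of the exponential mechanism~\cite{MT07}. Holohan
et al.~\cite[Theorem~3.5 and Lemma~4.2]{HABM18} showed that the bounded
Laplace mechanism avoids this second payment when the sensitivity equals the
length of the output interval. Their result is the equal-scale case of our
inequality~\eqref{eq:compare} on $[0,1]$, and is its closest predecessor.
They prove it by differentiating expressions in the normalizing constants.
Croft, Sack, and Shi~\cite{CSS19} allow the scale to depend on the location,
and also work with explicit constants. The reflection argument, which handles
arbitrary unequal scales, is what we add.

\subsection{Amplification by subsampling}
Our second step is not new. It is privacy amplification by
subsampling~\cite{KLNRS11,LQS12,BBG18} for a sample of size one, which turns
a privacy loss $t$ into $\ln(1+(e^{t}-1)/n)$. This expression is known to be
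tight in general~\cite{BBG18}. Cheu and Nayak~\cite[Theorem~12]{CN24} use the
same principle to analyze randomized response applied to one random record.
We prove the version needed here in one displayed line.

\section{Preliminary}

Throughout, $\cD=(d_1,\dots,d_n)$ is a dataset of $n\ge2$ records, possibly
with repeated values, and $\cD_{-i}$ is $\cD$ without its $i$-th record. We
use the conventions $1/\infty=0$ and $1/0=\infty$.

\paragraph{Truncated Laplace noise.}
As in the assumption under which the theorem is proved
in~\cite[Appendix~A]{RJY24}, the noisy value is conditioned to lie in
$[0,1]$.

\begin{definition}[Truncated Laplace density]
For a record $d_i\in[0,1]$ and a scale $b_i\in(0,\infty]$, put
\begin{equation}\label{eq:density}
f_i(x)=c_i\,e^{-|x-d_i|/b_i},\qquad x\in[0,1],
\end{equation}
where $c_i>0$ makes the total mass equal to one.
\end{definition}

The scale $b_i$ is called the variance in~\cite{RJY24}. The choice
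$b_i=\infty$ gives the uniform density.

\paragraph{Random sampling query.}
The mechanism releases one noisy record.

\begin{definition}[Noisy sampling mechanism]
Given scales $(b_1,\dots,b_n)$, the mechanism $\cM$ picks a record $d_j$ of
its input uniformly at random and returns a draw from $f_j$. Thus $\cM(\cD)$
and $\cM(\cD_{-i})$ have the densities
\begin{equation}\label{eq:mixtures}
\frac1n\sum_{j=1}^{n}f_j
\qquad\text{and}\qquad
\frac1{n-1}\sum_{j\ne i}f_j .
\end{equation}
\end{definition}

These are the two distributions compared in~\cite[Appendix~A]{RJY24}. In
particular, there and here, the guarantee concerns one answer to the query,
and deleting a record leaves the other densities unchanged.

\paragraph{Nash equilibrium.}
A strategy profile is an NE if no player can increase its payoff by changing
only its own strategy.

\section{Noise variance optimization game}

We recall the game of~\cite{RJY24} and then state its guarantee.

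\subsection{Preprocessing}
The data are normalized to $[0,1]$, which may then be divided into $K$ equal
bins. The output can accordingly be
\begin{itemize}
\item \emph{continuous}: a draw from~\eqref{eq:mixtures};
\item \emph{binned}: the bin containing that draw; or
\item \emph{discrete}: a draw for which each $f_i$ is restricted to the $K$
bin midpoints and $c_i$ makes its values sum to one.
\end{itemize}
One proof covers all three.

\subsection{Players, strategies, and payoffs}

\paragraph{Players and strategies.}
Player $i\in\{1,\dots,n\}$ chooses the scale $b_i$ from an action set
$\cV\subseteq(0,\infty]$ with least element $\bmin$. The set $\cV$ is finite
in the main text of~\cite{RJY24} and a half-line in its appendix. We allow
any such set.

\paragraph{Payoffs.}
Every player receives $P_{\mathrm E}+P_{\mathrm U}$. The term $P_{\mathrm E}$
counts the records for which $\cM$ is $\epsilon$-pDP. The term
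$P_{\mathrm U}$ rewards closeness of the output distribution to the data.

\subsection{The privacy guarantee}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\epsilon\ge0$, and suppose that
\begin{equation}\label{eq:condition}
\bmin\ \ge\ \frac{1}{\ln\bigl(1+n(e^{\epsilon}-1)\bigr)} .
\end{equation}
Then, for every $\cD\in[0,1]^n$ and every profile in $\cV^n$, the mechanism
$\cM$ is $\epsilon$-pDP for all records of $\cD$. In particular, this holds
at every NE of the NVO game.
\end{theorem}

The hypothesis of~\cite[Theorem~1]{RJY24} is
\begin{equation}\label{eq:original}
\bmin\ \ge\ \frac{1}{\ln\bigl(1+(n-1)(e^{\epsilon}-1)\bigr)},
\end{equation}
which implies~\eqref{eq:condition}. So does the hypothesis of the restatement
in the appendix of~\cite{RJY24}, which has $(n-1)/K$ in place of $n-1$.
Theorem~\ref{thm:main} therefore contains both versions.

\begin{remark}[Intuition]
Two densities of total mass one can be compared at $x$ by comparing each with
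its own values at other points $y$. Using the same $y$ for both costs a total
distance of $2|x-y|$, which can be $2$. Using $y$ for one and $1-y$ for the
other costs at most $1$. This recovers the factor of two that the usual
argument loses.
\end{remark}

\begin{remark}[The threshold is optimal]\label{rem:sharp}
Consider continuous outputs, and suppose that $\bmin=b$
violates~\eqref{eq:condition}. Take $\cV=\{b\}$ and $\cD=(1,0,\dots,0)$.
There is only one profile, so it is an NE. By symmetry all the $c_j$ are
equal. For $i=1$, the ratio of the two densities in~\eqref{eq:mixtures} at
$x=1$ is therefore
\[
1+\frac{e^{1/b}-1}{n}\ >\ e^{\epsilon}.
\]
By continuity the ratio exceeds $e^{\epsilon}$ on an interval, so
$\epsilon$-pDP fails for $d_1$.
\end{remark}

\begin{remark}[Vector records]
Let the records lie in $[0,1]^k$, with independent noise of scale at least
$\bmin$ in each coordinate. Theorem~\ref{thm:main} applies to the release of
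any one coordinate. For the joint release, multiply~\eqref{eq:compare} over
the coordinates. The second step of the proof then applies with $R^k$ in
place of $R$, so $k$ times the threshold in~\eqref{eq:condition} suffices.
Placing the records of Remark~\ref{rem:sharp} at opposite corners of the cube
shows that the factor $k$ is necessary.
\end{remark}

\section{Conclusion}

The privacy theorem for the NVO game follows from a reflection and an
average. Under its hypothesis, $P_{\mathrm E}=n$ at every profile, so the
players optimize utility alone, and the pDP guarantee does not depend on
whether their dynamics converge. Equilibrium arguments can matter for privacy
only below the threshold~\eqref{eq:condition}. By Remark~\ref{rem:sharp}, a
guarantee for continuous outputs in that range needs further assumptions on
the dataset or the action set.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

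\subsection{Notations}
Put $R=e^{1/\bmin}$. Integrals are over $\cX=[0,1]$ with Lebesgue measure or,
for discrete outputs, over the set $\cX$ of bin midpoints with counting
measure. In both cases $y\mapsto1-y$ preserves $\cX$ and its measure. Binned
outputs need no separate treatment, since an event for them is a union of
bins in $[0,1]$.

\subsection{Assumption}
Fix any dataset and any scales $b_1,\dots,b_n\ge\bmin$.
Condition~\eqref{eq:condition} says exactly that
$1+(R-1)/n\le e^{\epsilon}$.

\subsection{Proof}

\paragraph{Any two densities are within a factor $R$.}
Let $x,y\in\cX$. By~\eqref{eq:density} and the triangle inequality, for all
$i$ and $j$,
\begin{align*}
f_i(x)&\le R^{|x-y|}\,f_i(y),\\
f_j(1-y)&\le R^{|x+y-1|}\,f_j(x).
\end{align*}
Since $|u|+|v|=\max\{|u+v|,|u-v|\}$, the two exponents add up to
$\max\{|2x-1|,|2y-1|\}\le1$. Multiplying the two inequalities gives
\[
f_i(x)\,f_j(1-y)\le R\,f_j(x)\,f_i(y).
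\]
Integrate over $y$. Both $f_j(1-y)$ and $f_i(y)$ have integral one, so
\begin{equation}\label{eq:compare}
f_i(x)\le R\,f_j(x).
\end{equation}

\paragraph{Deleting one record changes the average little.}
Let $S\subseteq\cX$ be measurable, and put $a_j=\int_S f_j$ and
$m=\min_j a_j$. By~\eqref{eq:compare}, every $a_j$ lies in $[m,Rm]$.
By~\eqref{eq:mixtures}, the probabilities $A=\Pr[\cM(\cD)\in S]$ and
$B=\Pr[\cM(\cD_{-i})\in S]$ are averages of these numbers, so they lie in
$[m,Rm]$ too. As $nA=a_i+(n-1)B$,
\[
|A-B|=\frac{|a_i-B|}{n}\le\frac{R-1}{n}\,m\le(e^{\epsilon}-1)\min\{A,B\}.
\]
Hence $\max\{A,B\}\le e^{\epsilon}\min\{A,B\}$, which is $\epsilon$-pDP for
$d_i$. \hfill$\square$

\end{document}
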